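\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vin}{\mathsf{in}}
\newcommand{\vout}{\mathsf{out}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\rep}{\mathsf{repeat}}
\newcommand{\chk}{\mathsf{check}}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Undecidability with three delays]{The gap-metric and optimal robust
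stabilization are undecidable for multivariable plants with three delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider stable plants whose transfer matrices are polynomials, with rational
coefficients, in $e^{-s}$, $e^{-\sqrt[3]{2}s}$ and $e^{-\sqrt[3]{4}s}$, and fix a
rational $r\in(0,1)$. We show that no algorithm decides whether such a plant has a
controller with stability margin greater than $r$, or whether the gap between two
such plants is less than $r$. The strict Nehari problem is undecidable too, and all
three results hold for delays from any fixed real number field of degree at least
three. The number of inputs and outputs needed is bounded, but large. In contrast,
the $\nu$-metric between two such plants is an algebraic number that can be computed
exactly.
\end{abstract}

\maketitle

\section{Introduction}

Let $\calA_+$ be the algebra of Laplace transforms of finite complex measures on
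$[0,\infty)$ with no singular continuous part. Plants and controllers are matrices
over its field of fractions. A controller $C$ {\em stabilizes} a plant $P$ when
\[
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
\]
has entries in $\calA_+$. The {\em stability margin} $\mu_{P,C}$ is
$\|H(P,C)\|_\infty^{-1}$ in that case, and $0$ otherwise. A robust design involves
two questions:
\begin{enumerate}
\item Does the nominal plant have a controller with margin greater than $r$?
\item Is a second plant at distance less than $r$ from the nominal one?
\end{enumerate}
The distance is either the gap-metric $d_g$ (see \cite{Geo}) or Vinnicombe's
$\nu$-metric $d_\nu$ \cite{Vin}. Ball and Sasane \cite{BalSas} extended the latter to
$\calA_+$, with ease of computation as one of their stated aims.

Sasane \cite{Sas} proved that the two metrics give the same topology on scalar plants
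over $\calA_+$. His proof reads off the invertibility of a Toeplitz operator from the
winding numbers of its symbol, and he identified the matrix version of this step as
the obstacle to treating several inputs and outputs. We show that for matrices no
effective test of this invertibility exists. The obstruction also affects gap balls
of every rational radius in $(0,1)$, and the synthesis question (1) itself.

Put $e_t(s)=e^{-ts}$. For a field $\mK\subset\mR$, let $\calD(\mK)$ be the set of
finite sums $\sum_jA_je_{t_j}$, where the $A_j$ are rational matrices and the
{\em exponents} $t_j$ lie in $\mK$. Let $\calD_+(\mK)$ consist of the sums with all
$t_j\ge0$. These are stable plants built from gains and delays alone. When $\mK$ is a
number field, each of them is given by finitely many integers.

\begin{theorem}\label{main}
Fix a real number field $\mK$ of degree at least $3$ and a rational $r\in(0,1)$. Each
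of the following problems, with data in $\calD_+(\mK)$, is undecidable, even for
matrices whose sizes are bounded by a suitable constant.
\begin{itemize}
\item[(P1)] Given $P$, is there a controller $C$ with $\mu_{P,C}>r$?
\item[(P2)] Given $P_1,P_2$, is $d_g(P_1,P_2)<r$?
\item[(P3)] Given $P_1,P_2$ with $d_\nu(P_1,P_2)<r$, is $d_g(P_1,P_2)<1$?
\item[(P4)] Given $\Omega$ and $e_L$, is there a matrix $Q$ over $H^\infty$ with
$\|\Omega-e_LQ\|_\infty<1$?
\end{itemize}
For $\mK=\mQ(\sqrt[3]2)$ this remains true when the data are polynomials in the three
delays $e_1$, $e_{\sqrt[3]2}$, $e_{\sqrt[3]4}$.
\end{theorem}

No restriction is placed on the order or structure of the controller in (P1), so this
is a convex problem in the Youla parameter. The theorem concerns exact comparison with
a threshold, and it does not exclude numerical approximation. The following much easier
fact shows that the $\nu$-metric behaves differently.

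\begin{proposition}\label{nucomp}
For $P_1,P_2\in\calD_+(\mK)$ of equal size, where $\mK$ is any real number field,
$d_\nu(P_1,P_2)$ is an algebraic number that can be computed exactly from the data.
\end{proposition}

Explicit solutions of $H^\infty$ problems are known for important classes of delay
systems, such as scalar dead-time plants \cite{FTZ} and rational systems with delays in
the input and output channels \cite{MeiMir}. Theorem~\ref{main} shows that no effective
solvability criterion covers general interconnections of three delays. Earlier negative
results for delay systems include the NP-hardness of robust stability analysis
\cite{TokOzb}.

The link between convolution on a finite interval and triangular almost periodic
symbols, which we use in Section~\ref{secgap}, is classical; see \cite{BKS,CDKS}. Our
main work is to construct a finite system of translations of an interval that contains
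a rescaled copy of itself, in which a counter machine has advanced by one step. The idea
of self-simulation comes from the fixed-point tilings of \cite{DRS}, and that of both
executing and copying a description goes back to von Neumann \cite{vN}. Storing several
registers in one bounded counter is a device used in \cite{FJ}. A related undecidability
theorem, for timed automata with unknown integer parameters, appears in \cite{PTA}. We
do not use the results of these last four works.

The sections are arranged as follows.
\begin{enumerate}
\item Section~\ref{secnu} recalls the $\nu$-metric and proves Proposition~\ref{nucomp}.
\item Section~\ref{secgap} relates the gap-metric to walks in an interval, and states
the key result on such walks, Theorem~\ref{key}.
\item Section~\ref{secnet} proves Theorem~\ref{key}.
\item Section~\ref{secproof} proves Theorem~\ref{main} and ends with two open problems.
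\end{enumerate}

\section{Notation index}

We identify $H^2$ with $L^2(0,\infty)\subset L^2(\mR)$ by the Laplace transform, so that
$e_t$ acts as the shift to the right by $t$. Dimensions of vector-valued spaces are
suppressed.

\medskip
\begin{center}
\begin{tabular}{|c||l|}\hline
$X^*$ & pointwise adjoint on $i\mR$; thus $(Ae_t)^*=A^{\top}e_{-t}$\\ \hline
$\col(\cdots)$ & block column\\ \hline
$T_X$ & compression of $X$ to $L^2(0,\infty)$ (Toeplitz operator)\\ \hline
$[X]_L$ & compression of $X$ to $L^2(0,L)$\\ \hline
$\mathfrak m(T)$ & $\inf\{\|Tx\|:\|x\|=1\}$\\ \hline
$G$, $W$ & normalized graph symbol, index (Section~\ref{secnu})\\ \hline
$N_c$, $f$, $F$, $B$ & symbols attached to a network (Section~\ref{secgap})\\ \hline
\end{tabular}
\end{center}

\section{The $\nu$-metric}\label{secnu}

Let $\calA$ be the two-sided version of $\calA_+$. The index $W$ of \cite{BalSas,Sas} is
a homomorphism from the invertible elements of $\calA$ to $\mR\times\mZ$. It vanishes on
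the invertible elements of $\calA_+$ and on their conjugates. An almost periodic
$h\in\calA$ is invertible exactly when $\inf|h|>0$, and then $W(h)$ is the pair formed
by its average winding number and $0$.

A uniformly positive definite almost periodic matrix function with absolutely summable
coefficients equals $\Delta^*\Delta$, where $\Delta^{\pm1}$ have entries in $\calA_+$
\cite[Chapter~9]{BKS}. For $P\in\calD_+(\mK)$, factor $I+P^*P$ in this way. Then
$G=\col(P,I)\Delta^{-1}$ is a {\em normalized graph symbol} of $P$: it comes from a
coprime factorization of $P$, and $G^*G=I$. Left factorizations are obtained similarly.
The pointwise projection onto the graph is
\[
GG^*=\col(P,I)(I+P^*P)^{-1}\col(P,I)^* .
\]

\begin{definition}[\cite{BalSas}]
If $\det(G_1^*G_2)$ is invertible in $\calA$ and has index $(0,0)$, then
$d_\nu(P_1,P_2)=\|G_1G_1^*-G_2G_2^*\|_\infty$. Otherwise $d_\nu(P_1,P_2)=1$.
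\end{definition}

By the properties of $W$, we may replace $\det(G_1^*G_2)$ here by
$h:=\det(I+P_1^*P_2)$.

\begin{proof}[Proof of Proposition~\ref{nucomp}]
Compute a basis $\omega_1,\dots,\omega_k$ of the group generated by the exponents. The
plants are Laurent polynomials in $\zeta_j=e_{\omega_j}$, and by Kronecker's theorem the
image of $i\mR$ is dense in the torus $\mT^k$. Tarski's procedure \cite{Tar} decides
whether $h$ vanishes on $\mT^k$. If it does not, its winding number $n_j$ in the
variable $\zeta_j$ is found by counting the zeros of a polynomial in the disk. The
average winding number is $-\sum n_j\omega_j$, which is zero exactly when all $n_j$ are.
Finally, $\max_{\mT^k}\|G_1G_1^*-G_2G_2^*\|$ is defined by a first-order formula over
$\mR$ with rational coefficients. So it is algebraic, and the same procedure computes it.
\end{proof}

\section{The gap-metric and walks in an interval}\label{secgap}

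The {\em gap} $d_g(P_1,P_2)$ is $\|\Pi_1-\Pi_2\|$, where $\Pi_j$ is the orthogonal
projection of $H^2$ onto $G_jH^2$.

\begin{lemma}\label{gaplemma}
With $T=T_{G_1^*G_2}$, we have
$1-d_g(P_1,P_2)^2=\min\{\mathfrak m(T),\mathfrak m(T^*)\}^2$.
\end{lemma}

\begin{proof}
Each $T_{G_j}$ is an isometry onto $G_jH^2$, and $T=T_{G_1}^*T_{G_2}$. Hence
$\|(I-\Pi_1)T_{G_2}x\|^2=\|x\|^2-\|Tx\|^2$, and symmetrically for $T^*$. Now use
$\|\Pi_1-\Pi_2\|=\max\{\|(I-\Pi_1)\Pi_2\|,\|(I-\Pi_2)\Pi_1\|\}$.
\end{proof}

\subsection{Counter machines}
For $c\in\mN^\rho$, where $0\in\mN$, define $z(c)\in\{0,1\}^\rho$ by $z(c)_l=1$ if and
only if $c_l=0$. A {\em machine} consists of a set $\calZ\subset\{0,1\}^\rho$ and
vectors $\delta(z)\in\{-1,0,1\}^\rho$ for $z\in\calZ$, with $\delta_l(z)\ge0$ whenever
$z_l=1$. We call $c$ {\em terminal} if $z(c)\notin\calZ$. Otherwise its successor is
$c^+=c+\delta(z(c))$. We say that $c$ {\em halts} if iteration leads to a terminal
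vector.

We fix a machine for which halting is undecidable. To obtain one, take a universal
register machine \cite{Min} and add one counter for each instruction, equal to $1$ when
that instruction is current and to $0$ otherwise.

\subsection{Networks}
A {\em network} is a finite directed graph whose edges $(q,q',t)$ carry real values $t$.
Given $L>0$, a {\em walk} is a sequence of steps $(q,x)\to(q',x+t)$ along edges, in
which every {\em position} $x$ lies in $[0,L)$. Edges with $|t|\ge L$ cannot be used and
are discarded. The {\em symbol} of the network is the matrix $N$ whose $(q',q)$ entry is
the sum of $e_t$ over the edges $(q,q',t)$. Thus the powers of $[N]_L$ count walks.

\begin{theorem}\label{key}
Let $\mK$ be a real number field of degree at least $3$. There are an integer $M$, a
positive $L\in\mK$, and networks on $M$ vertices with symbols $N_c\in\calD(\mK)$ which
are computable from $c\in\mN^\rho$, have a bounded number of edges, and satisfy the
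following.
\begin{enumerate}
\item If $c$ halts, then the lengths of all walks are bounded.
\item If $c$ does not halt, then $\mathfrak m([I-2N_c]_L)=0$.
\end{enumerate}
\end{theorem}

We prove this in the next section. Put
\[
f=I-2N_c,\qquad F=\begin{bmatrix}e_{-L}I&0\\ f&-e_LI\end{bmatrix},\qquad
B=\begin{bmatrix}f&-e_LI&-e_{-L}I\end{bmatrix}.
\]

\begin{proposition}\label{FB}
If $c$ halts, then $F=\Psi\Phi^{-1}$ with $\Phi^{\pm1},(\Psi^*)^{\pm1}\in\calD_+(\mK)$,
the operator $T_F$ is invertible, and $B:L^2(0,L)\to L^2(\mR)$ is bounded below. If $c$
does not halt, then neither $T_F$ nor this operator $B$ is bounded below.
\end{proposition}

\begin{proof}
$\underline1^\circ$ Suppose that $c$ halts. Let $\pi$ retain the terms with exponents in
$[0,L)$. On the matrices $X\in\calD(\mK)$ with $\pi X=X$, the map $X\mapsto\pi(N_cX)$ is
nilpotent, so $X\mapsto\pi(fX)$ is bijective. Hence there are such matrices $X_1,X_2$
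for which $X=[\,e_LI+X_1\;\;X_2\,]$ satisfies $\pi(fX)=[\,0\;\;I\,]$. Let $e_LY$ be the
part of $fX$ with exponents at least $L$, and set $\Phi=\col(X,Y)$ and $\Psi=F\Phi$.

The exponents of $\Phi$ are nonnegative. Those of $\Psi$ are nonpositive, and its
constant term is $I$. Since $\det\Psi=\pm\det\Phi$, both determinants are constant, and
$\det\Psi=1$. This gives the factorization (compare \cite[Corollary~3.2]{CDKS}), and
$T_F=T_\Psi T_{\Phi^{-1}}$ is invertible.

For $x=(x_0,x_+,x_-)$ in $L^2(0,L)$, the restriction of $Bx$ to $(0,L)$ is $[f]_Lx_0$.
As $[f]_L$ is invertible, $Bx$ controls $x_0$. It then controls $x_\pm$, because
$\|fx_0-Bx\|^2=\|x_+\|^2+\|x_-\|^2$.

\smallskip\noindent
$\underline2^\circ$ Suppose that $c$ does not halt. Take a unit vector
$x_0\in L^2(0,L)$ with $[f]_Lx_0$ arbitrarily small. Since $fx_0$ is supported in
$(-L,2L)$, we can write $fx_0=[f]_Lx_0+e_Lx_++e_{-L}x_-$ with $x_\pm\in L^2(0,L)$. Then
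$B(x_0,x_+,x_-)=[f]_Lx_0$ and $T_F(x_0,x_+)=(0,[f]_Lx_0)$.
\end{proof}

\section{A network that simulates itself}\label{secnet}

Every vertex will carry a {\em jump} of value $(1-\eps)L$, which can be used only from
$[0,\eps L)$. We arrange that the walks from one jump to the next, magnified by
$1/\eps$, are exactly the steps of the network for $c^+$. Such a walk first records the
name of an edge in small digits of its position. It then crosses a subgraph, the
interpreter, which adds $\eps$ times the new value of that edge, and finally it moves to
the end vertex of the edge.

\subsection{Scales}
Let $D\ge3$ be the degree of $\mK$. There is a unit $u$ of $\mK$ with
\begin{equation}\label{unit}
0<u<0.1,\qquad 1<|\sigma u|<u^{-0.51}
\end{equation}
for all embeddings $\sigma:\mK\to\mC$ other than the inclusion. Indeed, since
$1/(D-1)<0.51$, the inequalities $1<|\sigma u|<|u|^{-0.51}$ define a nonempty open cone
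in the logarithmic space of Dirichlet's unit theorem. Take a high even power of a unit
in this cone. The ring $\Gamma=\mZ[u]$ has the basis $1,u,\dots,u^{D-1}$ and contains
$u^{-1}$.

Let $n$ be a large integer, to be fixed at the end. All estimates below are uniform in
$c$. Put $p=\lceil3\log_2n\rceil$ and
\begin{gather*}
\eta=u^{2n},\qquad v=u^{7n},\qquad w=u^{8n},\qquad g_1=u^{9n},\qquad \eps=u^{10n},\\
g_2=2^{2p}g_1,\qquad g_3=2^{3p+10}g_1,\qquad b_i=u^{16n+i}\quad(0\le i<D).
\end{gather*}
A quantity is {\em negligible} if its modulus is at most $n^{O(1)}g_1$. Negligible
quantities are $o(w)$.

Choose an integer $k_0\in[0,1+1/u]$ so that
\[
L:=1+k_0uv=(\Lambda+\vartheta)v,\qquad \Lambda\in\mN,\quad 0.3\le\vartheta\le0.4 .
\]
Set $J=(1-\eps)L$, $h=\lfloor\log_2\Lambda\rfloor$, and
\[
\ell=2+\rho(2h+4)+(2p+1)\bigl(1+D(\rho+1)(4h+6)\bigr).
\]
Then $h=O(n)$, $\ell=O(n\log n)$ and $\ell w=o(v)$. For $x\in[0,2]$, let
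$\langle x\rangle=\sum_{j=0}^{10n}d_ju^j$ be the truncated greedy expansion of $x$. Its
digits are integers in $[0,1/u]$, and $|x-\langle x\rangle|<\eps$.

\subsection{Labels}
The graph will not depend on $c$. Its edges carry {\em labels}
$\lambda=\sum_{l=0}^\rho\lambda_ly_l$, where $\lambda_l\in\Gamma$, $y_0=1$, and
$y_1,\dots,y_\rho$ are formal symbols. The {\em value} of $\lambda$ at $c$ is
\[
\lambda(c)=\lambda_0+\sum_{l=1}^\rho\lambda_l\eta^{c_l}.
\]
The {\em basic labels} are
\begin{gather*}
0,\qquad \pm\langle2^jv\rangle\ \ (0\le j<h),\qquad \pm\langle\Lambda v\rangle,\qquad
\pm vy_l\ \ (1\le l\le\rho),\\
-2^jg_1\ \ (0\le j<2p),\qquad 2^j(g_2-g_1)\ \ (0\le j<p),\\
uv,\qquad J-5g_3-uv-\ell w .
\end{gather*}
The {\em loop labels} are $-v$ and $v\pm b_iy_l$, for $0\le i<D$ and $0\le l\le\rho$.
Let $\calL$ consist of $J$, the loop labels, and the labels $\gamma+w$ with $\gamma$
basic. It has $O(n)$ elements, so we may fix an injection
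$\beta:\calL\to\{1,\dots,2^p-1\}$. The {\em output labels} are the elements of $\calL$
together with
\[
0,\quad 2g_3-J,\quad 3g_3-J,\quad 2^jg_1\ \ (0\le j<2p),\quad -2^jg_2\ \ (0\le j<p).
\]
The next lemma is the reason for the hypothesis $D\ge3$.

\begin{lemma}\label{expand}
For each output label $\lambda$ and each $z\in\calZ$ there are integers $m_{li}$ with
$|m_{li}|<2^h$ such that
\[
\eps\lambda(c^+)=\sum_{l=0}^\rho\sum_{i=0}^{D-1}m_{li}\,b_i\,y_l(c)
\qquad\text{whenever }z(c)=z .
\]
\end{lemma}

\begin{proof}
Put $\delta_0(z)=0$, and let $m_{li}$ be the coordinates of
$\alpha_l=u^{-16n}\eps\eta^{\delta_l(z)}\lambda_l\in\Gamma$ in the basis $(u^i)$. The
identity then holds. As $|\lambda_0|\le2$ and $|\lambda_l|\le v$ for $l\ge1$, we have
$|\alpha_l|\le2u^{-6n}$. Each $\lambda_l$ is a sum of $n^{O(1)}$ terms $\pm u^j$ with
$0\le j\le17n+1$. So for the other embeddings \eqref{unit} gives
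\[
|\sigma\alpha_l|\le n^{O(1)}|\sigma u|^{13n+1}\le n^{O(1)}u^{-6.63n}.
\]
Coordinates are bounded by a constant times the largest conjugate. Since
$2^h>\Lambda/2$ and $\Lambda\sim u^{-7n}$, the bound follows for large $n$.
\end{proof}

\subsection{The interpreter}
We build graphs by joining the following pieces in series.
\begin{itemize}
\item For basic $\gamma$, $\add(\gamma)$ is one edge with label $\gamma+w$. Such edges
are called {\em straight}.
\item For a loop label $\lambda$, $\rep(\lambda)$ is $\add(0)$ with a loop labelled
$\lambda$ at its final vertex.
\item For $0\le m<2^h$ with binary digits $m_j$, $\chk(m)$ consists of
$\add(-m_j\langle2^jv\rangle)$ for $0\le j<h$, then $\add(\langle\Lambda v\rangle)$ and
$\add(-\langle\Lambda v\rangle)$, and then $\add(m_j\langle2^jv\rangle)$ for $0\le j<h$.
\end{itemize}

Fix $z\in\calZ$. For a basic label $\gamma$ and an output label $\lambda$, the
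{\em block} $(\gamma,\lambda)$ is $\add(\gamma)$ followed, for each pair $(l,i)$ in
turn, by
\[
\rep(v\pm b_iy_l),\quad \chk(|m_{li}|),\quad \rep(-v),\quad \chk(0).
\]
Here $m_{li}$ comes from Lemma~\ref{expand}, and $\pm$ is its sign ($+$ if it is zero).
An {\em optional block} consists of a block and the block $(0,0)$ in parallel. There are
three kinds of {\em routine}, each a series of $2p+1$ blocks or optional blocks.
\begin{itemize}
\item[(A$_\lambda$)] For $\lambda\in\calL$: the block $(0,\lambda)$; the blocks
$(-\beta_j2^{p+j}g_1,0)$, where $\beta_j$ are the binary digits of $\beta(\lambda)$; and
the optional blocks $(2^j(g_2-g_1),0)$. Here $0\le j<p$.
\item[(B)] The block $(0,3g_3-J)$; $p$ blocks $(0,0)$; and the optional blocks
$(2^j(g_2-g_1),-2^jg_2)$ for $0\le j<p$.
\item[(C)] The block $(0,2g_3-J)$, and the optional blocks $(-2^jg_1,2^jg_1)$ for
$0\le j<2p$.
\end{itemize}
Let $(\bar\gamma,\bar\lambda)$ be the sum of the pairs $(\gamma,\lambda)$ along a path
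through a routine. Its possible values are as follows, with integers $0\le a<2^p$ and
$0\le k<2^{2p}$:
\begin{equation}\label{table}
\begin{array}{c|c|c}
 &\bar\gamma&\bar\lambda\\ \hline
\text{(A$_\lambda$)}& a(g_2-g_1)-2^p\beta(\lambda)g_1&\lambda\\
\text{(B)}& a(g_2-g_1)&3g_3-J-ag_2\\
\text{(C)}& -kg_1&2g_3-J+kg_1
\end{array}
\end{equation}

The {\em interpreter} has two distinguished vertices $\vin$ and $\vout$. For each
$z\in\calZ$ and each routine, they are joined by a separate branch consisting of
\begin{enumerate}
\item $\add(uv)$;
\item $\add(vy_l)$, $\chk(z_l)$, $\add(-vy_l)$, for $l=1,\dots,\rho$ in turn;
\item the routine;
\item $\add(J-5g_3-uv-\ell w)$.
\end{enumerate}
The edges of the interpreter are called {\em inner}. Their labels lie in $\calL$, and
they form no cycles other than the loops. Every inner path from $\vin$ to $\vout$ has
exactly $\ell$ straight edges.

\subsection{The network}
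The interpreter has $O(n\ell)=o(2^p)$ vertices. Give them distinct numbers
$a(q)\in\{0,\dots,2^p-1\}$, with $a(\vin)=0$. We add no further vertices, and the
following edges:
\begin{itemize}
\item for each vertex $q$, the {\em jump} $(q,q,J)$;
\item for each vertex $q$, the {\em return} $(\vout,q,\,3g_3-J-a(q)g_2)$;
\item for each inner edge, jump or return $(q,q',\lambda)$, the {\em call}
\[
(q,\vin,\,2g_3-J+\kappa g_1),
\]
where $\kappa=a(q')$ for a return, and $\kappa=a(q')+2^p\beta(\lambda)$ otherwise.
\end{itemize}
Calls need no calls of their own, because routine (C) will copy them. Calls and returns
are together named {\em links}. Evaluating the labels at $c$ gives the network with
symbol $N_c$, whose walks we call {\em $c$-walks}.

A position is {\em low} if it is at most $w/4$, and {\em high} if it is at least
$L-w/4$. Up to negligible errors, jumps have value $L$ and links have value $-L$. So
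jumps lead from low to high positions, and links from high to low ones. A {\em pass} is
a nonempty walk along inner edges whose first and last positions are each low or high.

\begin{lemma}\label{pass}
If $c$ is terminal, there are no passes. Otherwise every pass leads from a low position
at $\vin$ to a high position at $\vout$, and its displacement is
\begin{equation}\label{disp}
J-5g_3+\bar\gamma+\eps\bar\lambda(c^+)
\end{equation}
for a pair in \eqref{table}. Conversely, for nonterminal $c$, each pair in
\eqref{table} is realized by a sequence of edges which is a walk from every low position
at $\vin$ for which the final position lies in $[0,L)$.
\end{lemma}

\begin{proof}
An inner walk traverses each loop at most $2/v$ times. Hence the total contribution of
the terms $b_iy_l$ is at most $2\ell u^{9n}$, which is negligible. The value of $vy_l$
is $v$ if $c_l=0$, and at most $g_1$ otherwise. Therefore, up to a negligible error, the
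displacement of a nonempty inner walk is congruent modulo $v$ to
\begin{equation}\label{residue}
\iota_1uv+\iota_2\bigl((\vartheta-u)v-\ell w\bigr)+sw .
\end{equation}
Here $s\le\ell$ is the number of its straight edges, and $\iota_1,\iota_2\in\{0,1\}$
indicate whether it starts at $\vin$ and whether it ends at $\vout$.

For a pass, $\iota_1u+\iota_2(\vartheta-u)$ must thus be within $o(1)$ of $0$,
$\vartheta$ or $-\vartheta$ modulo $1$. Both $u$ and $\vartheta-u$ are at distance at
least $u$ from these numbers, so $\iota_1=\iota_2$.

Suppose that $\iota_1=\iota_2=0$. The end positions are then both low or both high, so
the displacement has modulus at most $w/4$. By \eqref{residue}, $s=0$. The walk
therefore repeats a single loop, and moves by at least $v/2$, a contradiction. So
$\iota_1=\iota_2=1$, and the pass leads from low to high.

After the first edge and before the last, the position is $(t+u+o(1))v$ with $t\in\mZ$,
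and initially $t=0$. Such a position lies in $[0,L)$ exactly when $0\le t\le\Lambda$.
The piece $\chk(m)$ moves $t$ monotonically down to $t-m$, then to $t-m+\Lambda$, and
then back in reverse. So it can be crossed if and only if $t=m$.

Part (2) of a branch can therefore be crossed if and only if $z=z(c)$. In particular $c$
is not terminal. Within a block, $\gamma$ is negligible, and the checks force both loops
belonging to $(l,i)$ to be traversed exactly $|m_{li}|$ times. With these counts all
intermediate positions do lie in $[0,L)$.

Now sum the values exactly. The terms $\langle\cdot\rangle$, $v$ and $vy_l$ cancel in
pairs, and the last edge cancels $uv$ and the $\ell$ terms $w$. By Lemma~\ref{expand},
what remains is \eqref{disp}.
\end{proof}

\begin{lemma}\label{bounded}
Walks without jumps have bounded length. A walk that starts in $[0,\eps L)$ with an edge
other than a jump contains no jump.
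\end{lemma}

\begin{proof}
Inner walks have length at most $\ell(1+2/v)$. In a walk without jumps, consecutive
links are separated by a pass. By \eqref{disp}, a pass followed by a link has
displacement at most $-g_3$. This bounds the number of links.

If the second assertion failed, the part before the first jump would lead from low to
low. It would therefore begin with a pass followed by a link. As $g_3>\eps L$, the
position would become negative.
\end{proof}

\begin{proposition}\label{renorm}
Let $\xi,\xi'\in[0,L)$. The following are equivalent.
\begin{enumerate}
\item Some $c$-walk from $(q,\eps\xi)$ to $(q',\eps\xi')$ begins with a jump and contains
no other jump.
\item The vector $c$ is not terminal, and there is an edge $(q,q',\lambda)$ with
$\xi'=\xi+\lambda(c^+)$.
\end{enumerate}
Given the edge in {\rm(2)}, the sequence of edges in {\rm(1)} can be chosen independently
of $\xi$.
\end{proposition}

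\begin{proof}
Assume (1). After the jump, the walk leads from high to low. By Lemma~\ref{pass} it
alternates between links and passes, beginning and ending with a link. Suppose it has
$k_1$ calls and $k_2$ returns, and so $k_1+k_2-1$ passes. In its total displacement
$\eps(\xi'-\xi)$ the terms $J$ cancel, and the explicit terms $g_3$ sum to
$(5-3k_1-2k_2)g_3$. The rest of each link or pass has modulus at most
$2^{3p+1}g_1=g_3/512$, and so does $\eps(\xi'-\xi)$. Hence
\[
|5-3k_1-2k_2|\le(k_1+k_2)/256,
\]
which forces $k_1=k_2=1$. There is thus one pass, and $c$ is not terminal.

The call leaves $q$ and the return enters $q'$. This is clear if the call comes first.
If the return comes first, then both links lead from $\vout$ to $\vin$, and $q=\vout$,
$q'=\vin$. In either case
\[
\eps(\xi'-\xi)=\bigl(\kappa g_1-a(q')g_2+\bar\gamma\bigr)+\eps\bar\lambda(c^+),
\]
where $\kappa\in[0,2^{2p})$ belongs to the call. The bracket is an integer multiple of
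$g_1$ and is $O(\eps)$, so it vanishes. Therefore $\xi'=\xi+\bar\lambda(c^+)$. It remains
to show that $(q,q',\bar\lambda)$ is an edge. Comparing digits in base $2^p$ in the
bracket gives the following.
\begin{itemize}
\item In case (A$_\lambda$), $a=a(q')$ and $\kappa=a(q')+2^p\beta(\lambda)$. So the call
was introduced for an edge $(q,q',\lambda)$, and $\bar\lambda=\lambda$.
\item In case (B), $a=a(q')=\kappa$. So the call was introduced for the return from
$q=\vout$ to $q'$, whose label is $\bar\lambda$.
\item In case (C), $a(q')=0$ and $k=\kappa$. So $q'=\vin$, and $(q,q',\bar\lambda)$ is
the call itself.
\end{itemize}

Assume (2). Choose the call, the pair $(\bar\gamma,\bar\lambda)$ and the return that the
list above associates with the given edge. Follow the jump, the call, the pass and the
return. The positions after these four stages are
\[
J+\eps\xi,\qquad \eps\xi+2g_3+\kappa g_1,\qquad
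J+\eps\xi'-3g_3+a(q')g_2,\qquad \eps\xi' .
\]
All lie in $[0,L)$, and the second is low. By Lemma~\ref{pass} this is a walk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{key}]
Fix $n$ large enough for all the estimates above. The labelled graph is then a fixed
finite object, and $N_c$ is computable from $c$.

By Proposition~\ref{renorm}, a $c$-walk has at most one jump if $c$ is terminal.
Otherwise a $c$-walk with $j+1$ jumps yields a $c^+$-walk of length $j$. Together with
Lemma~\ref{bounded}, induction on the halting time proves (1).

For (2), let $E=[0.45v,\,0.5v]$. Its points are neither low nor high. By
\eqref{residue}, the positions of an inner walk from $\{\vin\}\times E$, divided by $v$,
stay within $o(1)$ of $[0.45,0.6]\cup[0.75,0.9]$ modulo $1$. So they are never low or
high. For every vector of counters, all walks from $\{\vin\}\times E$ are therefore
inner and of bounded length. Moreover, an edge $\add(uv)$ can be followed from every
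point of this set.

Suppose that $c$ does not halt, and apply these facts to its $j$th successor. Using
Proposition~\ref{renorm} and Lemma~\ref{bounded} $j$ times, we find that the $c$-walks
from $\{\vin\}\times\eps^jE$ have bounded length, and that one sequence of at least $j$
edges is a walk from every point of this set. Let $\varphi$ be its indicator function.
Then $\psi=\sum_{k\ge0}2^k[N_c]_L^k\varphi$ is a finite sum of nonnegative functions,
and
\[
[I-2N_c]_L\psi=\varphi,\qquad \|\psi\|\ge2^j\|\varphi\| .
\]
As $j$ is arbitrary, (2) follows.
\end{proof}

\section{Undecidability of the gap and of the stability margin}\label{secproof}

We use two elementary facts. First, a positive definite rational matrix equals
$A^\top A$ for a computable rational matrix $A$ with four times as many rows. This
follows by diagonalizing the quadratic form and applying the four-square theorem.

Second, let $X\in\calD(\mK)$ have exponents $t_1,\dots,t_k\in[-L,L]$. By adding zero
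terms we may assume that $k$ is a square. Then $V=k^{-1/2}\col(e_{L+t_j}I)_{j=1}^k$
belongs to $\calD_+(\mK)$, and
\begin{equation}\label{SV}
V^*V=I,\qquad e_LX=SV\quad\text{for a constant rational matrix }S .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
For each problem we compute from $c$ an instance whose answer is positive if and only if
$c$ halts. The matrix sizes will be bounded independently of $c$.

\medskip\noindent
$\underline1^\circ$ {\em Problem} (P1). Apply \eqref{SV} to $B$. Since $B$ has full row
rank, so has $S$. Put $\gamma=1/r$, write $\gamma^2-1=\theta_1^2+\dots+\theta_4^2$ with
rational $\theta_j$, and define
\[
P_0=\col\Bigl(\tfrac35I,\ \tfrac45\bigl(I-S^\top(SS^\top)^{-1}S\bigr)V\Bigr),\qquad
P=e_L\col(\theta_1P_0,\dots,\theta_4P_0).
\]
Then $UP=e_LI$ for a constant matrix $U$, and
\[
I+P^*P=\gamma^2I-K,\qquad K:=\tfrac{16}{25}(\gamma^2-1)B^*(SS^\top)^{-1}B\ge0 .
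\]
If $C$ stabilizes $P$, then $Q=(I-CP)^{-1}C$ is stable, and
\begin{equation}\label{youla}
H(P,C)=\col(P,I)\,[\,-Q\;\;\;I+QP\,].
\end{equation}

Suppose that $c$ does not halt. By Proposition~\ref{FB} there are unit vectors
$x_j\in L^2(0,L)$ with $Kx_j\to0$. For every stable $Q$, the function $QPx_j$ is
supported in $[L,\infty)$, and so is orthogonal to $x_j$. Hence
\[
\bigl\langle H(P,C)\col(0,x_j),\ \col(P,I)x_j\bigr\rangle
=\bigl\langle x_j+QPx_j,\ \gamma^2x_j-Kx_j\bigr\rangle\longrightarrow\gamma^2 .
\]
As $\|\col(P,I)x_j\|\le\gamma$, we get $\|H(P,C)\|_\infty\ge\gamma$. Thus
$\mu_{P,C}\le r$ for every $C$.

Suppose that $c$ halts, and take $\Phi,\Psi$ from Proposition~\ref{FB}. For
$x=(x_0,x_+,x_-)\in\mC^{3M}$ put $E_\pm x=(x_0,x_\pm)$, and let
\[
Z=E_-^\top(\Psi^*)^{-1}\Phi^{-1}E_+\in\calD_+(\mK).
\]
View all these matrices as Laurent polynomials on a torus, as in Section~\ref{secnu}.
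Let $x\ne0$ lie in $\ker K=\ker B$ at some point of the torus. Then
$FE_+x=e_{-L}E_-x$, so $E_+x\neq0$ and
\[
x^*e_LZx=(\Psi^{-1}FE_+x)^*\,\Phi^{-1}E_+x=|\Phi^{-1}E_+x|^2>0 .
\]
Thus the Hermitian part $R$ of $2(\gamma^2I-K)e_LZ$ is positive definite on $\ker K$ at
every point. The open sets on which $x^*(jK+R)x>0$, for $j=1,2,\dots$, increase and
cover the product of the torus and the unit sphere. By compactness there is an
$\alpha>0$ such that $K+tR\ge t\alpha I$ for all small $t>0$.

Take $Q=-tZU$. For small $t$ the controller $C=(I+QP)^{-1}Q$ has entries in $\calA_+$
and satisfies \eqref{youla}. Since $QP=-te_LZ$,
\[
(I+QP)^*(I+P^*P)(I+QP)=\gamma^2I-K-tR+O(t^2)
\]
uniformly. The first block column of \eqref{youla} has norm $O(t)$. Therefore
$\|H(P,C)\|_\infty^2\le\gamma^2-t\alpha+O(t^2)$, and $\mu_{P,C}>r$ for small $t$.

\medskip\noindent
$\underline2^\circ$ {\em Problem} (P2). Apply \eqref{SV} to the $4M\times4M$ matrix
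\[
X=\begin{bmatrix}0&-F^*\\ F&0\end{bmatrix}.
\]
Choose a rational matrix $O$ of the same size with $O^\top O=(1-r^2)I$. One may use $M$
diagonal copies of the multiplication matrix of a rational quaternion of squared modulus
$1-r^2$. Choose a rational point $(\alpha_1,\alpha_2,\alpha_3)$ of the unit sphere with
positive entries, and a rational $t>0$. Put
\[
A_1=(O^\top-\alpha_3^2I)/\alpha_1,\qquad A_2=tS^\top O^\top/\alpha_2 .
\]
If the point is close to $(1,0,0)$, and $t$ is then taken small, the matrix
$(1-\alpha_3^2)I-A_1^\top A_1-A_2^\top A_2$ is close to $r^2I$. So a search finds a
choice for which it is positive definite. Write it as $A_3^\top A_3$, and set
\[
G_1=\col(e_LA_1,e_LA_2,e_LA_3,\alpha_3I),\qquad
G_2=\col(\alpha_1e_LI,\alpha_2V,0,\alpha_3I).
\]
These satisfy $G_j^*G_j=I$ and $G_j=\alpha_3\col(P_j,I)$ with $P_j\in\calD_+(\mK)$. So
they are normalized graph symbols, and $G_1^*G_2=O(I+tX)$. As $T_X$ is skew-adjoint,
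Lemma~\ref{gaplemma} gives
\[
1-d_g(P_1,P_2)^2=(1-r^2)\bigl(1+t^2\mathfrak m(T_X)^2\bigr).
\]
Now $\mathfrak m(T_X)>0$ exactly when $T_F$ is invertible. By Proposition~\ref{FB}, the
gap is less than $r$ if $c$ halts, and equals $r$ otherwise.

\medskip\noindent
$\underline3^\circ$ {\em Problem} (P3). For a large integer $k$, let
\[
P_1=ke_LI,\qquad P_2=e_L(kF-k^{-1}I).
\]
Then $I+P_1^*P_2=k^2F$, so $T_{G_1^*G_2}=k^2T_{\Delta_1^{-1}}^*T_FT_{\Delta_2^{-1}}$. By
Lemma~\ref{gaplemma} and Proposition~\ref{FB}, $d_g(P_1,P_2)<1$ if and only if $c$
halts.

Since $\det F=\pm1$, the index condition for $d_\nu$ holds for every $c$. Also
$\|F^{-1}\|_\infty\le1+\|f\|_\infty$ is bounded independently of $c$, so
$\|P_j^{-1}\|_\infty=O(1/k)$. Both projections $G_jG_j^*$ are therefore within $O(1/k)$
of the projection onto $\mC^{2M}\oplus0$. One fixed $k$ gives $d_\nu(P_1,P_2)<r$ for all
$c$.

\medskip\noindent
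$\underline4^\circ$ {\em Problem} (P4). Write $B^*B=Y+Y^*$, where $Y\in\calD_+(\mK)$ has
a positive semidefinite constant term. A finite Neumann series inverts $I+Y$ modulo
terms with exponents at least $L$. Let $\Omega\in\calD_+(\mK)$ equal $(I-Y)(I+Y)^{-1}$
modulo such terms. Compression to $L^2(0,L)$ is multiplicative on $\calD_+(\mK)$, so
$A=[I+Y]_L$ is invertible and
\[
A^*\bigl(I-[\Omega]_L^*[\Omega]_L\bigr)A=2[B^*B]_L .
\]
By Proposition~\ref{FB}, $\|[\Omega]_L\|<1$ if and only if $c$ halts. The matrix Nehari
theorem \cite{Page}, applied to $e_{-L}\Omega$, states that
$\|[\Omega]_L\|=\inf_{Q}\|\Omega-e_LQ\|_\infty$, with $Q$ ranging over matrices over
$H^\infty$.

\medskip\noindent
$\underline5^\circ$ {\em Three delays.} For $\mK=\mQ(\sqrt[3]2)$ we may take
$u=(\sqrt[3]2-1)^2$, whose other conjugates have modulus $u^{-1/2}$. All exponents above
then lie in $\mZ[\sqrt[3]2]$. For such an exponent $t>0$ and $j=0,1,2$, the coefficient
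of $2^{j/3}$ in $u^{-k}t$ is the integer
\[
\tfrac13\operatorname{Tr}_{\mK/\mQ}\bigl(2^{-j/3}u^{-k}t\bigr)
=\tfrac13\,2^{-j/3}u^{-k}t+O(u^{k/2}).
\]
It is positive for large $k$. So we can compute a $k$ for which the substitution
$s\mapsto u^{-k}s$ turns the data into polynomials in $e_1$, $e_{\sqrt[3]2}$,
$e_{\sqrt[3]4}$. This change of time scale preserves $d_g$, $d_\nu$, stability margins
and $H^\infty$ norms. This completes the proof.
\end{proof}

Two cases remain open. The first is that of two rationally independent delays. In a real
quadratic field every unit satisfies $|\sigma u|=1/|u|$, and the loop counts of
Lemma~\ref{expand} no longer fit into the interval. The second is that of scalar plants.
There the arguments of \cite{Sas} show that $d_g<1$ is equivalent to $d_\nu<1$, which is
decidable by Proposition~\ref{nucomp}. We do not know whether the scalar versions of
(P1), (P2) and (P4) are decidable.

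\begin{thebibliography}{99}

\bibitem{BalSas} J.A. Ball and A.J. Sasane. Extension of the $\nu$-metric.
{\em Complex Anal. Oper. Theory}, 6:65--89, 2012.

\bibitem{BKS} A. B\"ottcher, Yu.I. Karlovich and I.M. Spitkovsky.
{\em Convolution Operators and Factorization of Almost Periodic Matrix Functions}.
Birkh\"auser, Basel, 2002.

\bibitem{CDKS} M.C. C\^amara, C. Diogo, Yu.I. Karlovich and I.M. Spitkovsky.
Factorization, Riemann--Hilbert problems and the corona problem. arXiv:1103.1935.

\bibitem{DRS} B. Durand, A. Romashchenko and A. Shen. Fixed-point tile sets and their
applications. {\em J. Comput. System Sci.}, 78:731--764, 2012.

\bibitem{FJ} J. Fearnley and M. Jurdzi\'nski. Reachability in two-clock timed automata
is PSPACE-complete. {\em Inform. and Comput.}, 243:26--36, 2015.

\bibitem{FTZ} C. Foias, A. Tannenbaum and G. Zames. Weighted sensitivity minimization
for delay systems. {\em IEEE Trans. Automat. Control}, 31:763--766, 1986.

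\bibitem{Geo} T.T. Georgiou. On the computation of the gap metric.
{\em Systems Control Lett.}, 11:253--257, 1988.

\bibitem{MeiMir} G. Meinsma and L. Mirkin. $H^\infty$ control of systems with multiple
I/O delays via decomposition to adobe problems. {\em IEEE Trans. Automat. Control},
50:199--211, 2005.

\bibitem{Min} M.L. Minsky. {\em Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{vN} J. von Neumann. {\em Theory of Self-Reproducing Automata}. University of
Illinois Press, 1966.

\bibitem{Page} L.B. Page. Bounded and compact vectorial Hankel operators.
{\em Trans. Amer. Math. Soc.}, 150:529--539, 1970.

\bibitem{Sas} A. Sasane. The new $\nu$-metric induces the classical gap topology.
arXiv:1012.0427, 2010.

\bibitem{Tar} A. Tarski. {\em A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{TokOzb} O. Toker and H. \"Ozbay. Complexity issues in robust stability of
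linear delay-differential systems. {\em Math. Control Signals Systems}, 9:386--400, 1996.

\bibitem{Vin} G. Vinnicombe. Frequency domain uncertainty and the graph topology.
{\em IEEE Trans. Automat. Control}, 38:1371--1383, 1993.

\bibitem{PTA} {\em Discrete-time reachability in parametric timed automata is
undecidable with two clocks and two parameters}. Preprint, arXiv:2612.39773, 2026.

\end{thebibliography}

\end{document}
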